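\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{amsthm}

\newtheoremstyle{ieeeplain}{6pt}{6pt}{\itshape}{}{\bfseries}{.}{ }{}
\newtheoremstyle{ieeedef}{6pt}{6pt}{\upshape}{}{\bfseries}{.}{ }{}
\theoremstyle{ieeeplain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{ieeedef}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}

\newcommand{\Qbox}{\mathcal{Q}}
\newcommand{\Win}{\mathcal{W}_{\tau}}
\newcommand{\Crit}{\mathcal{S}}
\newcommand{\wmin}[3]{m_{#1}(#2,#3)}
\newcommand{\dist}{d_{\tau}}
\newcommand{\gap}{\Gamma}

\begin{document}

\title{When Rounding Is Not Needed: A Short Proof of Exact Certification for Window-Minimum Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A time series with missing values has a continuum of completions, and a ranking of two candidates can be trusted only if all of them agree on it. For window-minimum distances, Shen proved that an interval dynamic programme over $m\le 4n$ critical values finds the worst-case ranking gap of a length-$n$ query in $O(n^{3}m)$ time and $O(n^{2})$ space. That proof rests on a finite reduction, which moves a worst completion onto the grid of critical values by repeated random rounding. We prove the full theorem without this reduction. The recurrence gives an inequality between table entries, the inequality survives linear interpolation of the table, and one induction then bounds every real completion. No completion is rounded or perturbed, and neither probability nor compactness is used. The finite reduction follows as a consequence, and the same proof shows that $3n$ critical values suffice.
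\end{abstract}

\begin{IEEEkeywords}
certified retrieval, missing values, window minima, dynamic programming, Bellman inequality
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Suppose that a sensor loses some of today's readings, and that each lost reading is known only to lie in an interval. Of two archived days, the first may be closer to today under one filling of the gaps and farther under another. Certifying their order means maximising the difference of the two distances over a box. When the distance compares minima over overlapping windows, this difference is in general neither convex nor concave, and its maximum can miss every corner. Shen \cite[Theorem~8]{shen2026} showed that a dynamic programme on a finite grid nevertheless computes the maximum exactly.

That the programme is optimal on its grid is a direct check. The substance of the theorem is that no point off the grid does better. Shen obtains this from a separate lemma \cite[Lemma~7]{shen2026}. Its proof takes a maximiser, rounds the coordinates in one cell of the grid at a random threshold, shows that the rounding commutes with window minima and preserves the objective in expectation, selects a good threshold, and repeats for each of the other cells.

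Our observation is that the programme already certifies its own answer on the whole box. Instead of moving the completion to the grid, we extend the table of the programme to real arguments by joining its entries with straight lines. This paper makes two contributions.
\begin{itemize}
\item \textbf{A proof without finite reduction.} We prove the recurrence, its exactness over the box and both complexity bounds. The rounding lemma is replaced by the fact that an inequality between affine functions holds on a segment if it holds at both ends.
\item \textbf{Fewer critical values.} The same proof covers piecewise convex window terms, so the values of one of the two candidates can be left out of the grid.
\end{itemize}

\section{Related Work}\label{sec:related}

\textbf{Certified retrieval.} The problem, the recurrence and Theorem~\ref{thm:dp} are due to Shen \cite{shen2026}, whose proof is the only earlier one we know. Our check of the recurrence on the grid is the same as Shen's, and our cost analysis is a small variation on Shen's prefix sums. What is new here is the passage from the grid to the box.

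\textbf{Reduction to finitely many values.} Shen's rounding draws on threshold decomposition for median filters \cite{fitch1984}. Another common way to reach a grid is to shift groups of equal coordinates until they meet a data value or another group, as Storath, Weinmann and Unser do for total variation regularisation \cite{storath2016}. Both methods alter a solution and must check that it stays feasible and gets no worse. Our argument leaves the solution fixed, so these checks do not arise.

\textbf{Splitting at a minimum.} Cutting a sequence recursively at a smallest entry produces its Cartesian tree \cite{vuillemin1980}. Interval programmes built on this cut are familiar from programming contests. We recall one of the same shape as the standard solution of the pricing task \emph{Myjnie} (Car Washes) of the Polish Olympiad in Informatics \cite{oi2016}.

\textbf{Bellman inequalities and interpolation.} In optimal control, a function that satisfies the dynamic programming equation as an inequality bounds the optimal value \cite{wang2015}. Bounds obtained by interpolating a table computed on a grid are classical for partially observed Markov decision processes \cite{lovejoy1991}. We borrow both ideas. They usually give approximations, whereas here the bound is attained by a grid point. No result from any of these works is assumed below.

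\section{Problem and Guarantees}\label{sec:problem}

We use the model of \cite{shen2026}. The symbols are listed in Table~\ref{tab:notation}.

\begin{table}[t]
\caption{Notation}
\label{tab:notation}
\centering
\scriptsize
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning \\
\midrule
$\Qbox$, $\ell$, $u$ & box of completions, its lower and upper corner \\
$\wmin{x}{i}{j}$ & smallest of $x_{i},\dots,x_{j}$ \\
$\varphi_{ij}$, $\gap(a,b)$ & term of one window, worst-case gap \\
$\Crit=\{s_{1},\dots,s_{m}\}$ & critical values in increasing order \\
$f_{lr}$ & sum over the windows inside $[l,r]$ \\
$C_{lpr}$ & sum over those of them that contain $p$ \\
$D_{lr}(s)$ & grid maximum of $f_{lr}$ with no coordinate below $s$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Setting and distance family}

\begin{definition}[Completions]
Given $\ell,u\in\mathbb{R}^{n}$ with $\ell_{t}\le u_{t}$ for all $t$, the completions of the query are the points of $\Qbox=\prod_{t=1}^{n}[\ell_{t},u_{t}]$.
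\end{definition}

\begin{definition}[Window-minimum distance]
Fix an integer $\tau$ with $0\le\tau<n$. Put $\Win=\{(i,j):1\le i\le j\le n,\ j-i\le\tau\}$ and $\wmin{x}{i}{j}=\min\{x_{i},\dots,x_{j}\}$. For $x,a\in\mathbb{R}^{n}$,
\begin{equation}
\dist(x,a)=\frac{1}{|\Win|}\sum_{(i,j)\in\Win}\bigl|\wmin{x}{i}{j}-\wmin{a}{i}{j}\bigr|.
\end{equation}
\end{definition}

\subsection{Guarantees}

\begin{definition}[Worst-case gap]
For candidates $a,b\in\mathbb{R}^{n}$,
\begin{equation}
\gap(a,b)=\max_{x\in\Qbox}\,\bigl[\dist(x,a)-\dist(x,b)\bigr].
\end{equation}
\end{definition}

Every completion ranks $a$ strictly ahead of $b$ exactly when $\gap(a,b)<0$. With $\varphi_{ij}(v)=|v-\wmin{a}{i}{j}|-|v-\wmin{b}{i}{j}|$, the quantity to compute is
\begin{equation}
|\Win|\,\gap(a,b)=\max_{x\in\Qbox}\sum_{(i,j)\in\Win}\varphi_{ij}\bigl(\wmin{x}{i}{j}\bigr).
\label{eq:objective}
\end{equation}
A number is called critical if it is a coordinate of $\ell$, $u$, $a$ or $b$. The critical values $s_{1}<\dots<s_{m}$ form a set $\Crit$ of size $m\le 4n$. The breakpoints of $\varphi_{ij}$ are coordinates of $a$ and $b$, so $\varphi_{ij}$ is affine on each segment $[s_{k},s_{k+1}]$.

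\section{Exact Certification}\label{sec:exact}

The following instance from \cite{shen2026} shows why corners are not enough.

\begin{example}
Let $\tau=1$, $\Qbox=\{2\}\times[0,4]$, $a=(0,4)$ and $b=(5,3)$. At $x_{2}=0,2,3,4$ the sum in \eqref{eq:objective} takes the values $-3,1,1,-1$, and it is affine in between. It is negative at both corners, yet its maximum is positive.
\end{example}

\subsection{Exact dynamic programme}

For $1\le l\le p\le r\le n$ put
\begin{align}
f_{lr}(x)&=\sum_{(i,j)\in\Win,\ l\le i\le j\le r}\varphi_{ij}\bigl(\wmin{x}{i}{j}\bigr),\\
C_{lpr}(v)&=\sum_{(i,j)\in\Win,\ l\le i\le p\le j\le r}\varphi_{ij}(v).
\end{align}
A window lies to the left of $p$, lies to its right, or contains it. Hence, whenever $x_{p}=\wmin{x}{l}{r}$,
\begin{equation}
f_{lr}(x)=f_{l,p-1}(x)+f_{p+1,r}(x)+C_{lpr}(x_{p}).
\label{eq:split}
\end{equation}
For $s\in\Crit$, and for $s=s_{m+1}:=+\infty$, define
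\begin{equation}
\begin{split}
D_{lr}(s)=\max\bigl\{f_{lr}(x):\ &x_{t}\in\Crit\cap[\ell_{t},u_{t}]\text{ and}\\
&x_{t}\ge s\text{ for }l\le t\le r\bigr\}.
\end{split}
\label{eq:table}
\end{equation}
Throughout, $\max\emptyset=-\infty$, and for an empty interval both $f$ and $D$ are identically zero. The entry $D_{lr}(s_{k})$ is written $D(l,r,k)$ in \cite{shen2026}. Running time counts arithmetic operations and comparisons.

\begin{theorem}[Exact worst-case gap, Shen]\label{thm:dp}
For $1\le l\le r\le n$ and $1\le k\le m$,
\begin{align}
D_{lr}(s_{k})&=\max\{D_{lr}(s_{k+1}),\,E_{lr}(s_{k})\},\label{eq:recD}\\
E_{lr}(s)&=\max_{p}\bigl[D_{l,p-1}(s)+D_{p+1,r}(s)+C_{lpr}(s)\bigr],\label{eq:recE}
\end{align}
where $p$ ranges over the positions in $[l,r]$ with $\ell_{p}\le s\le u_{p}$. Moreover $|\Win|\,\gap(a,b)=D_{1n}(s_{1})$, and the recurrence can be evaluated in $O(n^{3}m)$ time and $O(n^{2})$ space.
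\end{theorem}

\begin{proof}
\emph{Recurrence.} Among the assignments in \eqref{eq:table} for $s=s_{k}$, those that avoid the value $s_{k}$ have maximum $D_{lr}(s_{k+1})$. Those with $x_{p}=s_{k}$ have as maximum the bracket in \eqref{eq:recE}, because \eqref{eq:split} applies and the two sides of $p$ are chosen independently.

\emph{Exactness.} Some completion attains $D_{1n}(s_{1})$, so we need only show that none exceeds it. The function $D_{lr}$ is nonincreasing, and it is finite at all critical values up to $\wmin{u}{l}{r}$, since $x=u$ is allowed there. Interpolate linearly between these values. This extends $D_{lr}$ to a nonincreasing function on $[s_{1},\wmin{u}{l}{r}]$, a domain that can only grow when $[l,r]$ shrinks. For $l\le p\le r$ and every real $v$ with $\ell_{p}\le v\le\wmin{u}{l}{r}$,
\begin{equation}
D_{l,p-1}(v)+D_{p+1,r}(v)+C_{lpr}(v)\le D_{lr}(v).
\label{eq:bellman}
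\end{equation}
Indeed, the recurrence gives \eqref{eq:bellman} at the critical values in this range, which include its two ends, and both sides are affine between consecutive critical values.

Now fix $x\in\Qbox$. We show by induction on the length of $[l,r]$ that $f_{lr}(x)\le D_{lr}(v)$ whenever $s_{1}\le v\le\wmin{x}{l}{r}$. On an empty interval both sides are zero for every $v$. Otherwise choose $p\in[l,r]$ with $x_{p}=\wmin{x}{l}{r}$, so that $\ell_{p}\le x_{p}\le\wmin{u}{l}{r}$. Then
\begin{align*}
f_{lr}(x)&\le D_{l,p-1}(x_{p})+D_{p+1,r}(x_{p})+C_{lpr}(x_{p})\\
&\le D_{lr}(x_{p})\le D_{lr}(v),
\end{align*}
first by \eqref{eq:split} and the induction hypothesis, then by \eqref{eq:bellman}, and last by monotonicity. In particular $f_{1n}(x)\le D_{1n}(s_{1})$.

\emph{Cost.} Sort $\Crit$ and tabulate the window minima of $a$ and $b$ in $O(n^{2})$ time. Run through $k=m,\dots,1$, and for each $k$ through the intervals by increasing length. The number $T_{lr}=f_{lr}(s_{k},\dots,s_{k})$ is $T_{l,r-1}$ plus at most $n$ terms, and \eqref{eq:split} gives $C_{lpr}(s_{k})=T_{lr}-T_{l,p-1}-T_{p+1,r}$. So each of the $O(n^{2}m)$ entries takes $O(n)$ time. Only the window minima, the current $T$ and two levels of $D$ are stored, which takes $O(n^{2})$ space.
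\end{proof}

We add two remarks. First, an assignment that attains $D_{1n}(s_{1})$ is a worst completion whose coordinates are all critical. The finite reduction \cite[Lemma~7]{shen2026}, and with it the existence of the maximum in \eqref{eq:objective}, is therefore a consequence of the proof.

Second, the interpolated value $D_{lr}(v)$ need not equal the maximum of $f_{lr}$ over the real completions with no coordinate below $v$. Exchange $a$ and $b$ in the example. Then $D_{12}(0)=3$ and $D_{12}(2)=1$, so interpolation gives $D_{12}(1)=2$, while the real maximum at $v=1$ is $1$. The proof is short because it never has to describe this maximum between critical values. An upper bound there is enough.

\subsection{Fewer critical values}

The shape of the window terms entered the proof at a single step, and that step needs only convexity.

\begin{proposition}[Piecewise convex terms]\label{prop:convex}
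Let $\Crit$ be any finite set of reals that contains the coordinates of $\ell$ and $u$, and let the $\varphi_{ij}$ be any real functions that are convex on each closed segment between consecutive elements of $\Crit$. Then \eqref{eq:recD} and \eqref{eq:recE} hold, and $\max_{x\in\Qbox}f_{1n}(x)=D_{1n}(s_{1})$. In particular, Theorem~\ref{thm:dp} remains true with $\Crit=\{\ell_{t},u_{t},b_{t}:1\le t\le n\}$, for which $m\le 3n$.
\end{proposition}

\begin{proof}
Only \eqref{eq:bellman} has to be checked again. Between two consecutive elements of $\Crit$ in its range, the left side minus the right side is convex and is nonpositive at both ends, hence nonpositive throughout. For the last claim, $|v-\wmin{a}{i}{j}|$ is convex on the whole line, and the only breakpoint of $|v-\wmin{b}{i}{j}|$ is a coordinate of $b$.
\end{proof}

\section{Limitations and Conclusion}\label{sec:limitations}

Shen's theorem follows from the splitting identity \eqref{eq:split} and linear interpolation. Applied to grid points, the identity gives the recurrence. Applied to an arbitrary completion, together with the interpolated table, it gives exactness. Applied to a constant series, it gives the cost.

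The gain lies in the proof. The algorithm and its asymptotic cost are those of \cite{shen2026}, and we have not measured the effect of the smaller grid. Shen's rounding could also be adapted to prove Proposition~\ref{prop:convex}, using Jensen's inequality. It also yields a finite reduction for other order statistics, such as window medians. These lie outside Theorem~\ref{thm:dp}, and our argument does not reach them because \eqref{eq:split} fails.

\end{document}
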